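# A chord argument for identifiability in a monotone single index model for multistate current status data

Claude

*Autonomous unpublished manuscript*

## Abstract

Das, Chae, Pati and Bandyopadhyay (2025) describe disease progression under current status observation by an accelerated failure time model with spatial random effects and a monotone single index. Their main theoretical result is that the link function and the index vector are identifiable. Its proof combines a reflection argument for Gaussian integrals with a theorem of Lin and Kulasekera (2007). We give a short, self-contained proof that needs neither. Along a chord of the unit ball parallel to the difference of two candidate index vectors, one index rises while the other falls. A single comparison at the ends of the chord then forces the link to be flat. The original statement must exclude the zero link and needs a condition on the covariates, and we prove it under a condition that is both necessary and sufficient.

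**Keywords:** Accelerated failure time model; current status data; identifiability; monotone link; random effects.

## 1 Introduction

A single index model (SIM) summarizes a covariate vector $x$ by one score $x^\top\beta$, which acts on the response through an unknown link $g$. A monotone link lets the score rank subjects by risk. This interpretation requires the distribution of the data to determine $(g,\beta)$.

The standard identifiability result is that of Lin and Kulasekera (2007), for continuous, non-constant links on a bounded convex support with an interior point. Balabdaoui et al. (2019, Proposition 5.1) and Balabdaoui et al. (2024, Proposition 3) give monotone versions, and Liu et al. (2025) apply it to a mixed effects model. To compare two unit vectors $\beta_1,\beta_2$, the usual argument finds a small ball on which the regression function is non-constant and recenters there. It shows that the recentered link is invariant under $t\mapsto(\beta_1^\top\beta_2)^2t$, iterates this map, and takes a limit. This gives $\beta_2=\pm\beta_1$, and a further step fixes the sign.

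Two other routes are known. Under an elliptically symmetric design, the least squares slope is proportional to $\beta$ (Brillinger, 1983; Li and Duan, 1989). This takes a conditional expectation calculation and a proof that the slope is non-zero. Alternatively, the direction can be read from a gradient, as in Saidi and Kuchibhotla (2026, Proposition 1.4). This needs a non-zero derivative, whereas a continuous, strictly increasing link can have derivative zero almost everywhere.

Our subject is Proposition 2 of Das et al. (2025), whose model was built for periodontal disease. In that model (a) each tooth is inspected once, so event times are latent, (b) teeth share spatially correlated random effects, and (c) the link may increase or decrease, with no sign restriction on $\beta$. Those authors handle (a) and (b) through the probability of the absorbing state. They show by contradiction that it is strictly monotone in the regression function, folding a difference of Gaussian densities about its point of antisymmetry. They then cite Lin and Kulasekera (2007) to separate $g$ from $\beta$.

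We keep their use of the absorbing state and simplify the rest. *First*, integrating out the random effect before the error makes strict monotonicity immediate. *Second*, one inequality between the ends of a chord replaces the localization, the iteration and its limit. *Third*, since $|g|$ is always non-decreasing, neither the sign of $\beta$ nor the direction of monotonicity needs a separate case. *Finally*, the inequality uses only points of the unit sphere, so the same proof covers every covariate distribution for which the result is true.

The underlying principle, that a monotone regression function orders covariates as its index does, is the basis of the rank correlation method of Han (1987). The fact that Gaussian smoothing makes a distribution function strictly increasing is standard. Our contribution is the resulting short proof and the exact support condition.

Section 2 sets out the model and the results, and Section 3 discusses their scope. Complete proofs are in the Supplement, with the main one in Section A.2.

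## 2 Statistical methodology

### 2.1 Model and likelihood

We use the model of Das et al. (2025). Each subject $i=1,\dots,n$ has teeth $j=1,\dots,m$, with $m$ even, and each tooth moves through states $0\to1\to\dots\to K$. Its covariate $x_{ij}\in\mathbb R^p$ satisfies $\|x_{ij}\|\le1$. The time $T_{ij}$ at which it reaches state $K$ obeys

$$\log T_{ij}=g(x_{ij}^\top\beta)+b_{ij}+\epsilon_{ij}. \tag{2.1}$$

The errors $\epsilon_{ij}$ have distribution $F$. The vector $b_i=(b_{i1},\dots,b_{i,m/2})^\top$ is $\mathcal N(0,\Sigma_b)$ with $\Sigma_b$ positive definite, and $b_{i,m-j+1}=b_{ij}$. State $k$ is entered at time $T_{ij}\sum_{l=1}^kR_{ij}^{(l)}$, where $R_{ij}$ is Dirichlet with parameter $\alpha\in(0,\infty)^K$. The $b_i$, $\epsilon_{ij}$ and $R_{ij}$ are independent of one another and of the covariates.

One observes $x_{ij}$, an inspection time $C_{ij}\in(0,\infty)$, and the state $S_{ij}(C_{ij})$ at that time. Inspection is independent of the disease process given the covariates, and the law of the covariates and inspection times does not involve the parameters. Since Dirichlet coordinates sum to one,

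$$S_{ij}(C_{ij})=K\iff T_{ij}\le C_{ij}. \tag{2.2}$$

### 2.2 Identifiability of parameters

For completeness, we first record the auxiliary result of Das et al. (2025) on variance components. Let $\Sigma_y$ be the covariance matrix of $(\log T_{i1},\dots,\log T_{im})^\top$ given the covariates. The main proof does not use this result.

**Proposition 1.** *If the errors have finite variance $\sigma_\epsilon^2$, then $\Sigma_y$ determines $(\Sigma_b,\sigma_\epsilon^2)$.*

The fixed effects $(g,\beta)$ range over $\Theta=\mathcal C_{\mathcal M}\times\mathcal S_{p-1}$. Here $\mathcal S_{p-1}$ is the unit sphere in $\mathbb R^p$, and $\mathcal C_{\mathcal M}$ consists of the continuous functions on $[-1,1]$ that vanish at $-1$ and are either non-decreasing or non-increasing. With $F$ and $\Sigma_b$ fixed, call two elements of $\Theta$ *equivalent* if they give the same law of the observed data for some, possibly different, values of $\alpha$.

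Let $\mathcal X$ be the covariate support, that is, the smallest closed set containing every $x_{ij}$ almost surely. Write $I(\beta)=\{x^\top\beta:x\in\mathcal X\}$. We require the index to range over the domain of the link:

$$I(\beta)=[-1,1]\quad\text{for every }\beta\in\mathcal S_{p-1}. \tag{2.3}$$

This holds, for example, when $\mathcal X$ is the unit ball. It implies $\mathcal S_{p-1}\subseteq\mathcal X$, because $x^\top\beta=1$ and $\|x\|\le1$ force $x=\beta$.

**Proposition 2 (main result).** *Fix any $F$ and any positive definite $\Sigma_b$, and assume (2.3). If $(g_1,\beta_1)$ and $(g_2,\beta_2)$ in $\Theta$ are equivalent, then $g_1=g_2$. Moreover, $\beta_1=\beta_2$ unless this common link is identically zero.*

Das et al. (2025) state this result without a support condition and without excluding $g\equiv0$, although the theorem they cite has hypotheses of both kinds. Neither qualification can be dropped. When $g\equiv0$, the vector $\beta$ disappears from (2.1). Part (i) below shows that (2.3) is necessary, so Proposition 2 is their statement in the greatest generality in which it holds. Part (ii) gives what can still be identified on smaller supports, including all the convex supports allowed by Lin and Kulasekera (2007).

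**Proposition 3.** *Fix $F$ and $\Sigma_b$ as above.*

*(i) If (2.3) fails, then $\Theta$ contains two distinct equivalent elements with strictly increasing links.*

*(ii) Suppose $\mathcal X$ is the closure of a connected open set. If $(g_1,\beta_1)$ and $(g_2,\beta_2)$ are equivalent and $g_1$ is non-constant on $I(\beta_1)$, then $\beta_1=\beta_2$ and $g_1=g_2$ on $I(\beta_1)$.*

## 3 Conclusions

Identifiability of the fixed effects rests on two facts. The probability of the absorbing state determines the regression function. Two distinct unit index vectors order the ends of a suitable chord in opposite ways. The proof uses no derivatives or strict monotonicity of the link, no density for the covariates, and no condition on $F$.

Monotonicity is essential to the argument, so it does not replace the theorem of Lin and Kulasekera (2007) for general continuous links. Designs with binary covariates, such as the periodontal study analyzed by Das et al. (2025), violate (2.3). By Proposition 3(i), identifiability throughout $\Theta$ then fails even after the zero link is removed. Whether $\beta$ alone is identified in such a design is a separate question, which we do not address.

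# Supplementary Materials

## A Identifiability of parameters

### A.1 Proof of Proposition 1

This is the computation of Das et al. (2025) in block form. Let $J$ be the matrix that reverses the coordinates of $\mathbb R^{m/2}$. The two upper blocks of $\Sigma_y$ are $\Sigma_b+\sigma_\epsilon^2\mathbb I$ and $\Sigma_bJ$. The second determines $\Sigma_b$, and the first then determines $\sigma_\epsilon^2$. ∎

### A.2 Proof of Proposition 2

**Step 1: the regression functions agree.** Fix a tooth and drop its subscripts. Let $\sigma^2>0$ be the variance of its random effect, and let $\Phi$ be the standard normal distribution function. Conditioning on $\epsilon$ in (2.1) and (2.2) gives

$$P\{S(C)=K\mid x,C\}=H\big(\log C-g(x^\top\beta)\big),\qquad H(t)=E\,\Phi\!\left(\frac{t-\epsilon}{\sigma}\right).$$

The function $H$ does not depend on $(g,\beta,\alpha)$, and it is strictly increasing because $\Phi$ is. Equivalent parameters therefore give the same value of $g(x^\top\beta)$ almost surely, for every tooth. By continuity,

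$$g_1(x^\top\beta_1)=g_2(x^\top\beta_2)\quad\text{for all }x\in\mathcal X. \tag{A.1}$$

If $\beta_1=\beta_2$, then (2.3) gives $g_1=g_2$.

**Step 2: distinct index vectors force zero links.** Suppose $v=\beta_1-\beta_2\ne0$. Since $\beta_1,\beta_2$ are unit vectors,

$$v^\top\beta_1=-v^\top\beta_2=\tfrac12\|v\|^2>0.$$

Fix $u\in(-1,1)$. The line through $u\beta_1$ in direction $v$ enters the unit ball at a point $y$ and leaves it at a point $z$. Both lie in $\mathcal S_{p-1}\subseteq\mathcal X$, and

$$y^\top\beta_1<u<z^\top\beta_1,\qquad z^\top\beta_2<y^\top\beta_2.$$

Each $|g_r|$ is non-decreasing, since $g_r$ is monotone and vanishes at $-1$. Hence (A.1) gives

$$|g_1(z^\top\beta_1)|=|g_2(z^\top\beta_2)|\le|g_2(y^\top\beta_2)|=|g_1(y^\top\beta_1)|. \tag{A.2}$$

So the non-decreasing function $|g_1|$ is constant on $[y^\top\beta_1,z^\top\beta_1]$, a neighborhood of $u$. Being locally constant on the interval $(-1,1)$, it is constant there. Continuity and $g_1(-1)=0$ give $g_1\equiv0$. By symmetry, $g_2\equiv0$. ∎

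### A.3 Proof of Proposition 3

(i) Choose $\beta$ with $I(\beta)\ne[-1,1]$. Since $I(\beta)$ is compact, it misses some interval $[a,b]$ with $-1<a<b<1$. Let $g_1(u)=u+1$. Set $g_2(u)=a+1+(u-a)^2/(b-a)$ on $[a,b]$, and $g_2=g_1$ elsewhere. These are distinct, strictly increasing members of $\mathcal C_{\mathcal M}$ that agree on $I(\beta)$. Thus $(g_1,\beta)$ and $(g_2,\beta)$ give the same event times in (2.1) and are equivalent.

(ii) Let $\mathcal X$ be the closure of the connected open set $U$. Equation (A.1) was derived without (2.3), so it suffices to show $\beta_1=\beta_2$. Suppose $v=\beta_1-\beta_2\neq0$. For $x\in U$, take $t>0$ small enough that $y=x-tv$ and $z=x+tv$ lie in $U$. Then (A.2) holds for these points, so $|g_1|$ is constant near $x^\top\beta_1$. The map $x\mapsto|g_1(x^\top\beta_1)|$ is therefore locally constant on $U$. By connectedness and continuity, it is constant on $\mathcal X$. Since $g_1$ does not change sign, it is constant on $I(\beta_1)$, a contradiction. ∎
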